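# Distribution Matching Has an Exponential Worst-Case Price in Multi-Attribute Transfer Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Distribution matching (DM) trains a self-supervised encoder whose output follows a reference law chosen in advance. We determine how much such a representation can transfer, in the worst case, to $q$ balanced binary attributes with unknown dependence. Transfer is measured by the total cross-entropy saved over guessing, which is $q\log 2$ for perfect prediction. Under exact matching in dimension $d^*$, with logistic probes fitted on $n$ labeled examples, the minimax saving over all references is
$$\min\{\log d^*,\ \log n,\ q\log 2\}\pm O(\log q).$$
The upper bound covers every encoder, even a supervised one, and the bound in $n$ covers every downstream learner. Any fixed average error below $1/2$ therefore requires exponentially many labels in the worst case. Inexact matching adds at most the Kullback–Leibler divergence from the reference.

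For positive pairs that share one attribute, global minimizers of the DM loss of Jiao et al. (2025) attain the bound, given orthogonal point-mass parts and a large enough matching weight. On the same pairs, whitening needs only dimension $q$ and $O(q)$ labels. For these pairs the exponential lower bound also holds for global minimizers under every reference on the sphere and every weight, provided representations are read with Gaussian noise of standard deviation $1/q$ per coordinate.

# 1 Introduction

Pretraining on unlabeled data is worthwhile when one representation makes many later tasks cheap. An image shows several objects, each with a color, a pose and a setting, and any of these attributes may become a label. The attributes are strongly dependent, since few of their combinations ever occur.

Self-supervised methods align two views of an observation and add a term that prevents collapse. Whitening fixes the mean and covariance of the representation (Ermolov et al., 2021). A more ambitious option is to fix its entire law (Bojanowski and Joulin, 2017; Wang and Isola, 2020). Jiao et al. (2025) develop this idea as Distribution Matching, with a reference made of $K'$ well-separated parts, and Balestriero and LeCun (2025) advocate a Gaussian reference.

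Jiao et al. have two aims: to retain the many meanings of an image, and to transfer with few labels. Their theory treats a single classification task with one reference part per class. This leaves a basic question. **Is there any reference law under which many attributes can be learned from few labels, and which reference comes closest?**

We show that no reference achieves this for every dependence among the attributes, and that well-separated parts come as close as possible. The obstruction is simple. If the representation has a fixed law, then a probe turns that law into a distribution of attribute vectors. When the probe is accurate, this distribution is close to the true one. The downstream learner has therefore built a generative model of the labels. Unlabeled representations cannot help with that task, because they have the same law in every problem.

## 1.1 Contributions

All results concern $q$ balanced binary attributes and the layer whose law is matched. The lower bounds are worst-case over the joint law of the attributes.

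- **A bound for all references.** From $n$ labels, any learner saves at most $\mathrm{KL}(\mathbb P_f\|\mathbb P_{\mathcal R})+\log(8nq)$ nats over all attributes together. For linear probes with unlimited labels, $\log d^*+O(\log q)$ replaces the second term (Theorem 1).
- **Optimality of well-separated parts.** For pairs sharing one attribute, orthogonal point-mass parts and weight $\lambda>4$, every global minimizer of the DM loss attains the exact-matching bound up to $O(\log q)$, for a suitable $K'$ (Theorem 2). On the same pairs, whitening is exponentially more efficient (Proposition 1). With logistic probes, exactly matched log-concave references fail in every dimension (Proposition 2).
- **Tuning does not remove the obstruction.** For these pairs and a slightly noisy readout, the exponential lower bound holds for global minimizers under every weight and every reference on the sphere (Theorem 3).
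- **When matching is cheap.** For any family of label laws, the number of labels needed under the best exactly matched reference is the metric entropy of the family, up to a factor $O(q/\varepsilon^2)$ and a constant change of scale (Theorem 4).
- **A sample theorem.** On a finite sample from a random label law, fooling a class of ReLU critics of polynomial size already forces linear classifiers close to chance (Theorem 5).

## 1.2 Related works

Jiao et al. (2025, 2026) bound the error of one classification task under conditions that tie classes to reference parts. Klindt et al. (2026) and Nicollier et al. (2026) prove linear recovery in certain models where the reference equals the latent law. The latter observe experimentally that a mismatch hurts. Träuble et al. (2021) show that correlated factors conflict with a factorized prior, which is the closest qualitative precursor of our result.

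Xu (2026) gives counterexamples for Gaussian regularization and also studies noisy readouts. The preprint arXiv:2612.26987 shows that a predictable background can displace the signal under any marginal penalty. These results concern what an objective selects. Theorem 1 concerns what any encoder can do, and it applies to problems that whitening solves. To our knowledge, no earlier work gives a quantitative bound of this kind over all references. Dubois et al. (2022) and Garg et al. (2026) bound the dimension needed for linear probing when the law is unconstrained.

Our measure of transfer is a sum of the usable informations of Xu et al. (2020). The positive pairs are the match pairing of Shu et al. (2020). Proposition 1 is an instance of the spectral theory of HaoChen et al. (2021), and the remark on weak critics follows an idea of Arora et al. (2017). The information inequalities and the random covering argument are classical (Cover and Thomas, 2006).

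# 2 Methodology

Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, and $q\ge2$. The letters $C,c$ denote positive absolute constants. For $|r|\le1$ put
$$\psi(r)=\tfrac{1+r}2\log(1+r)+\tfrac{1-r}2\log(1-r)=\sum_{i\ge1}\frac{r^{2i}}{2i(2i-1)}.\tag{1}$$

## 2.1 Data Representation

A *label law* is the law $P$ of a vector $Y\in\{\pm1\}^q$ with $\mathbb EY=0$. An observation is $X=(Y,U)$, where the nuisance $U$ is uniform on $[0,1]$ and independent of $Y$. Rendering $X$ as an image by an injective measurable map changes nothing below. There is no label noise and no domain shift.

An *encoder* is any measurable map $f$ into $\mathbb R^{d^*}$. We write $Z=f(X)$ and denote its law by $\mathbb P_f$. Since $U$ supplies randomness, every joint law of $(Y,Z)$ with first marginal $P$ is realized by an encoder. We call $f$ *matched* to the reference $\mathbb P_{\mathcal R}$ if $\mathbb P_f=\mathbb P_{\mathcal R}$.

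Our hard instances have a moderate number of concepts, each with its own attribute pattern.

**Definition 1** (Random label law). Let $\Theta=(\theta_1,\dots,\theta_N)$ consist of independent uniform points of $\{\pm1\}^q$. Given $\Theta$, let $P_\Theta$ be the law of $Y=\sigma\theta_T$, where the sign $\sigma$ and the index $T\le N$ are independent and uniform.

## 2.2 Distribution Matching

Some results need a model of positive pairs. Draw an attribute $j$ and a sign $s$ uniformly. Then draw two views $X,X'$ independently from the law of $X$ given $Y_j=s$. We call these *shared-attribute pairs*.

Put $m=\mathbb EZ$ and $a_j=\mathbb E[Y_jZ]$, so that $\mathbb E[Z\mid Y_j]=m+Y_ja_j$. The alignment loss is
$$\mathcal L_{\rm align}(f)=\mathbb E\|f(X)-f(X')\|^2=2\mathbb E\|Z\|^2-2\|m\|^2-\frac2q\sum_j\|a_j\|^2.\tag{2}$$
For a reference on the unit sphere and $\lambda>0$, the DM loss is
$$\mathcal L(f)=\mathcal L_{\rm align}(f)+\lambda\,\mathcal W(\mathbb P_f,\mathbb P_{\mathcal R}),\tag{3}$$
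where $\mathcal W$ is the Mallows (Wasserstein-1) distance with Euclidean cost.

A *minimizer* of (3) means a global minimizer over all encoders with $\|f\|=1$; unlike Jiao et al. (2025), we impose no Lipschitz constraint. Minimizers exist, because (3) is continuous on the compact set of joint laws of $(Y,Z)$.

If the two views are made identical with probability $1-\rho$, then (2) is multiplied by $\rho$. Our results thus cover attributes that are arbitrarily close to invariant, with $\lambda/\rho$ in place of $\lambda$.

The *orthogonal reference* with $K'\le d^*$ parts is the uniform law on the basis vectors $e_1,\dots,e_{K'}$. Up to signs, it is the reference of Jiao et al. (2025) with equal weights and zero spread.

## 2.3 Transfer Learning

The encoder is frozen. A *learner* receives $n$ independent copies $S=(Z_i,Y_i)_{i\le n}$ of $(Z,Y)$ and a test representation $Z$. It returns a probability $p_j(\cdot\mid S,Z)$ on $\{\pm1\}$ for each attribute. It may be randomized and may know the reference, but it sees $P$ and $f$ only through its input.

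A *link* is a nondecreasing right-continuous function $\phi:\mathbb R\to[0,1]$. A *linear probe* with this link predicts $p_{w,b}(+1\mid z)=\phi(w^\top z+b)$. The logistic link is written $\mathrm{sig}$.

**Definition 2** (Gain). With $Y_j$ the $j$-th attribute of the test point,
$$\mathrm{Gain}_n(f)=\sum_{j=1}^q\mathbb E\log\big(2p_j(Y_j\mid S,Z)\big),\qquad \mathrm{Gain}_\phi(f)=\sum_{j=1}^q\sup_{w,b}\mathbb E\log\big(2p_{w,b}(Y_j\mid Z)\big).$$

Guessing has gain $0$, and perfect prediction has gain $q\log2$. The *average error* of sign predictions is their misclassification probability averaged over the $q$ attributes. If it is at most $\delta\in(0,1/2)$, then giving each predicted sign probability $1-\delta$ yields
$$\text{gain}\ \ge\ q\,\psi(1-2\delta).\tag{4}$$

# 3 Theoretical Guarantee

Proofs are in Appendices B and C.

## 3.1 Population Theorem

The main bound makes no assumption on the reference or on how the encoder is trained.

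**Theorem 1.** *Let $\mathbb P_{\mathcal R}$ be any probability law on $\mathbb R^{d^*}$.*

*(i) For every $n\ge1$ and every learner, there is a label law under which every encoder satisfies*
$$\mathrm{Gain}_n(f)\le \mathrm{KL}(\mathbb P_f\|\mathbb P_{\mathcal R})+\log(8nq).$$

*(ii) For every link $\phi$, there is a label law under which every encoder satisfies*
$$\mathrm{Gain}_\phi(f)\le \mathrm{KL}(\mathbb P_f\|\mathbb P_{\mathcal R})+\log d^*+4\log q+C.$$

Beyond a logarithmic allowance, each nat of transfer requires a nat of departure from the reference. Applying (4), with a step function as the link in (ii), gives a bound on classification.

**Corollary 1.** *Fix a reference and $\delta\in(0,1/2)$. Suppose that, for one learner, every label law admits a matched encoder with expected average error at most $\delta$. Then*
$$n\ge e^{q\psi(1-2\delta)}/(8q).$$
*If every label law admits a matched encoder and linear classifiers with average error at most $\delta$, then $d^*\ge c\,q^{-4}e^{q\psi(1-2\delta)}$.*

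Theorem 1 allows the encoder to know the labels. With well-separated parts, the unsupervised DM loss reaches the same bound.

**Theorem 2.** *Take shared-attribute pairs, the orthogonal reference with $K'$ parts, and $\lambda>4$. Put $\ell=\min\{\log K',q\log2\}$. Under every label law, every minimizer $f$ of (3) is matched and satisfies*
$$\mathrm{Gain}_{\rm sig}(f)\ge\ell-C\log(2+\ell).$$
*A fixed learner that outputs logistic probes achieves $\mathrm{Gain}_n(f)\ge\mathrm{Gain}_{\rm sig}(f)-qK'/(n+1)$.*

For $n\ge q$, choose $K'=\min\{d^*,\lfloor n/q\rfloor\}$. For $n<q$, guess. Together with Theorem 1, this determines the minimax value.

**Corollary 2.** *Let the outer supremum range over references on $\mathbb R^{d^*}$ and learners that output logistic probes. Then*
$$\Big|\,\sup\ \inf_P\ \sup_{f\text{ matched}}\mathrm{Gain}_n(f)-\min\{\log d^*,\log n,q\log2\}\Big|\le C\log q .$$

The orthogonal reference is thus minimax optimal up to polynomial factors of $q$ in dimension and labels. The exponential cost comes from prescribing the law, since prescribing only two moments avoids it.

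**Proposition 1.** *Take shared-attribute pairs and $d^*=q$. Let $f$ minimize $\mathcal L_{\rm align}$ subject to $\mathbb EZ=0$ and $\mathrm{Cov}(Z)=\mathrm{Id}/q$. Under every label law, each $Y_j$ is a linear function of $Z$, and a fixed learner has expected average error at most $q/(n+1)$. If every representation is perturbed by independent $N(0,q^{-2}\mathrm{Id})$ noise, a fixed learner has expected average error at most $e^{-q/2}+C\sqrt{q/n}$.*

For example, take $q=100$, noiseless representations and a target error of $10\%$. Whitening needs at most $1000$ labels under every label law. Exact matching to any reference needs more than $10^{13}$ in the worst case.

The shape of the reference still matters. The next result includes all Gaussian references.

**Proposition 2.** *Let $q+1$ be a power of two. There is a label law under which every encoder with log-concave $\mathbb P_f$, in any dimension, has $\mathrm{Gain}_{\rm sig}(f)\le C\log^2q$. Under the same law, the minimizers in Theorem 2 with $K'=q+1$ have $\mathrm{Gain}_{\rm sig}(f)=q\log2$.*

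For small $\lambda$, a minimizer of (3) need not be matched, and its KL divergence may be infinite. One might hope to escape Theorem 1 by tuning $\lambda$. This fails at the noise level that whitening tolerates in Proposition 1.

**Theorem 3.** *Take shared-attribute pairs and any reference on the unit sphere of $\mathbb R^{d^*}$. Suppose that every representation given to a learner or probe is perturbed by independent $N(0,q^{-2}\mathrm{Id})$ noise.*

*(i) For every $n\ge1$ and every learner, there is a label law under which, for every $\lambda>0$, every minimizer of (3) has $\mathrm{Gain}_n(f)\le\log n+4\log q+C$.*

*(ii) For every link $\phi$, there is a label law under which all these minimizers have $\mathrm{Gain}_\phi(f)\le\log d^*+7\log q+C$.*

We next ask what prior knowledge makes matching affordable. Let $\mathcal P$ be a nonempty family of label laws. Write $\mathcal W_H$ for the Mallows distance whose cost is the fraction of differing coordinates. Let $M(\varepsilon)$ be the largest size of a subset of $\mathcal P$ whose pairwise $\mathcal W_H$-distances exceed $\varepsilon$.

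Call $n$ *sufficient* if there are a reference, in any dimension, and a sign-predicting learner with the following property. Each $P\in\mathcal P$ admits a matched encoder whose average error is at most $\varepsilon$ with probability at least $1/2$ over training. Let $n(\varepsilon)$ be the least sufficient $n$.

**Theorem 4.** *For every $\mathcal P$ and $\varepsilon\in(0,1/2)$,*
$$\frac{\log_2M(2\varepsilon)-1}{q}\le n(\varepsilon)\le\Big\lceil\frac{8\log(4M(\varepsilon/2))}{\varepsilon^2}\Big\rceil .$$

If the labels take $K$ known patterns with unknown frequencies, a volume bound gives $\log M(\varepsilon)\le K\log(1+1/\varepsilon)$. This is why the obstruction does not appear in the analysis of a single $K$-class task.

## 3.2 Sample Theorem

In practice, a neural critic enforces matching on a finite sample. Let $\mathcal G_N$ consist of the functions
$$g(z)=\max_{k\le2N}\Big\{\frac1q\sum_{j=1}^qy_{kj}\,\mathrm{clip}(w_j^\top z+b_j)-u_k\Big\},$$
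where $y_{kj}\in\{\pm1\}$, the other parameters are unrestricted, and $\mathrm{clip}$ truncates to $[-1,1]$. These are ReLU networks with $O(q(d^*+N))$ weights. Their oscillation is at most $2$, but their Lipschitz constants are not restricted.

For representations $Z^{(i)}$ and reference points $\mathcal R^{(i)}$, $i\le n_S$, define the critic's advantage
$$\Delta=\sup_{g\in\mathcal G_N}\frac1{n_S}\sum_i\big\{g(Z^{(i)})-g(\mathcal R^{(i)})\big\}.$$

**Theorem 5.** *Fix any reference points in $\mathbb R^{d^*}$. Draw $\Theta$ as in Definition 1, and then draw $Y^{(1)},\dots,Y^{(n_S)}$ independently from $P_\Theta$. There is a random variable $\xi$ with*
$$\mathbb E\xi\le C\Big(\sqrt{\frac{\log 2N}{q}}+\sqrt{\frac{d^*\log q}{N}}+\sqrt{\frac N{n_S}}\Big)$$
*such that, simultaneously for all choices of $Z^{(1)},\dots,Z^{(n_S)}$, all linear classifiers have average error at least $(1-\Delta-\xi)/2$ on this sample.*

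With $N=d^*q$ and $n_S\ge d^*q^2$, the critic has $O(d^*q^2)$ weights and $\mathbb E\xi\le C\sqrt{\log(d^*q)/q}$. If $\log d^*=o(q)$, an encoder that fools this critic leaves even the training accuracy near chance.

Some strength of the critic is necessary. Let the reference be the law of $e_J\otimes Y'/\sqrt q$, with $J\le K'$ and $Y'\in\{\pm1\}^q$ independent and uniform. Fix sign vectors $s_1,\dots,s_{K'}$, generate $J$ from $U$, and put $Z=e_J\otimes(s_J\odot Y)/\sqrt q$, where $\odot$ is the coordinatewise product. Every attribute is linear in $Z$.

Now draw the $s_k$ uniformly and take any positive definite kernel bounded by $1$. The mean embedding of $\mathbb P_f$ is an average of $K'$ independent vectors of norm at most $1$, and its expectation is the embedding of the reference. Some choice of signs therefore has maximum mean discrepancy at most $K'^{-1/2}$. Approximate kernel matching is thus compatible with exact linear decoding in polynomial dimension.

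# 4 Outlook

The results suggest a reason to discard the projection head, as Jiao et al. (2025) do in their experiments. A backbone can expose all attributes linearly in problems where no matched layer of subexponential width can.

Three questions remain. First, our lower bounds are worst-case. Theorem 4 identifies the quantity that decides whether they apply to a given family of data. Second, we have shown that good encoders can pass a kernel test, but not that a kernel loss selects them. Third, Theorems 2 and 3 use one model of positive pairs, and Theorem 3 uses readout noise. We do not determine what an unmatched minimizer can transfer when it is read with unlimited precision.

# A Notation List

| Symbol | Description | Reference |
|---|---|---|
| $q,\ d^*$ | number of attributes, representation dimension | Section 2.1 |
| $\mathbb P_f,\ \mathbb P_{\mathcal R}$ | representation law, reference law | Section 2.1 |
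| $\Theta,\ N,\ P_\Theta$ | random patterns, their number, their label law | Definition 1 |
| $m,\ a_j$ | $\mathbb EZ$ and $\mathbb E[Y_jZ]$ | Section 2.2 |
| $K',\ \lambda$ | number of parts, matching weight | Section 2.2 |
| $n,\ n_S$ | labeled and source sample sizes | Sections 2.3, 3.2 |
| $\mathsf I$ | mutual information | Appendix B.1 |

# B Population Theorem

## B.1 Two lemmas

We use three standard facts about mutual information, together with their conditional versions.

- **(I1)** $\mathsf I(A;B)\le\mathbb E\,\mathrm{KL}(\mathbb P_{B\mid A}\|Q)$ for every law $Q$.
- **(I2)** If the $A_i$ are independent, then $\sum_i\mathsf I(A_i;B)\le\mathsf I((A_i)_i;B)$.
- **(I3)** If the $B_i$ are independent given $A$, then $\mathsf I(A;(B_i)_i)\le\sum_i\mathsf I(A;B_i)$.

We also use two facts about a class of sets of VC dimension $v$ (Vershynin, 2018, Section 8.3). Half-spaces in $\mathbb R^{d^*}$ have $v=d^*+1$.

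- **(V1)** On $n$ independent samples, the expected largest difference between empirical and true probabilities is at most $C\sqrt{v/n}$.
- **(V2)** Under any law and for $\eta\in(0,1)$, some $(2/\eta)^{Cv}$ members approximate every member up to a symmetric difference of probability $\eta$.

**Lemma 1.** *In Definition 1, let $S$ be a random element such that $(\sigma,T)$ is independent of $(\Theta,S)$. Let $V$ be any further observation. Any prediction of the attributes from $(S,V)$ has gain, averaged over $\Theta$, at most*
$$\frac{\mathsf I(\Theta;S)}N+\mathsf I(\Theta,Y;V\mid S).$$

*Proof.* Unconditionally, the $Y_j$ are independent fair signs. Cross-entropy is at least conditional entropy, so the gain is at most $\sum_j\mathsf I(Y_j;S,V)$. By (I2), this is at most
$$\mathsf I(Y;S,V)=\mathsf I(Y;S)+\mathsf I(Y;V\mid S).$$
The last term is at most $\mathsf I(\Theta,Y;V\mid S)$. By independence and (I2),
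$$\mathsf I(Y;S)\le\mathsf I(\sigma,T,\theta_T;S)=\frac1N\sum_i\mathsf I(\theta_i;S)\le\frac{\mathsf I(\Theta;S)}N.\qquad\square$$

An independent random seed can be included in $S$ at no cost.

**Lemma 2.** *For every link $\phi$ there is a learner using $n=d^*q^3$ labels such that $\mathrm{Gain}_n\ge\mathrm{Gain}_\phi-C$ under every joint law of $(Z,Y)$.*

*Proof.* Replace each probe $p$ by $\tilde p=(1-1/q)p+1/(2q)$. This lowers the total gain by at most $-q\log(1-1/q)\le2\log2$.

The losses $(z,y)\mapsto-\log\tilde p(y\mid z)$ take values in $[0,\log2q]$. Their superlevel sets have the form $(H\times\{1\})\cup(H'\times\{-1\})$, where $H,H'$ are half-spaces, possibly trivial. These sets have VC dimension at most $2(d^*+1)$. Integrating (V1) over the levels bounds the expected uniform deviation of the empirical loss by $C\log(2q)\sqrt{d^*/n}$.

For each attribute, choose rational parameters that minimize the empirical loss to within $1/q$. Rational parameters suffice, because right-continuity makes every probe a pointwise limit of probes with rational parameters. The total expected excess loss is at most $1+Cq\log(2q)\,q^{-3/2}\le C$. $\square$

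## B.2 Proof of Theorem 1

Take $N=nq$ in Definition 1. Suppose (i) fails. Then, for each of the finitely many values of $\Theta$, there is an encoder $f_\Theta$ whose gain under $P_\Theta$ exceeds $\mathrm{KL}(\mathbb P_{f_\Theta}\|\mathbb P_{\mathcal R})+\log(8nq)$. Let $\kappa$ be the average of these divergences. No gain exceeds $q\log2$, so $\kappa\le q\log2$.

By (I1), $\mathsf I(\Theta;Z)\le\kappa$. By (I3), the labeled sample satisfies
$$\mathsf I(\Theta;S)\le n\,\mathsf I(\Theta;Z,Y)\le n(\kappa+q\log2)\le2nq\log2 .$$
Given $\Theta$, the test pair is independent of $S$, and $Y$ takes at most $2N$ values. Hence
$$\mathsf I(\Theta,Y;Z\mid S)\le\mathsf I(\Theta,Y,S;Z)=\mathsf I(\Theta;Z)+\mathsf I(Y;Z\mid\Theta)\le\kappa+\log2N .$$
Lemma 1 bounds the average gain by $2\log2+\kappa+\log(2nq)=\kappa+\log(8nq)$. This contradicts the choice of the encoders and proves (i).

Applying (i) to the learner of Lemma 2 proves (ii). $\square$

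## B.3 Proof of Theorem 2

For bounded random vectors defined jointly with $Y$, put
$$h_Z=\frac1q\sum_j\mathbb E[Z\mid Y_j],\qquad B(Z,Z')=\mathbb E\langle Z',h_Z\rangle .$$
The form $B$ is symmetric and positive semidefinite. If $\|Z\|=1$, then $\|h_Z\|\le1$ and the alignment loss is $2-2B(Z,Z)$.

**Step 1: minimizers are matched.** Define $\mathcal R\sim\mathbb P_{\mathcal R}$ jointly with $(Y,Z)$ so that $\mathbb E\|Z-\mathcal R\|=\mathcal W(\mathbb P_f,\mathbb P_{\mathcal R})$. Then
$$B(Z,Z)-B(\mathcal R,\mathcal R)=\mathbb E\langle Z-\mathcal R,h_Z+h_{\mathcal R}\rangle\le2\mathcal W(\mathbb P_f,\mathbb P_{\mathcal R}).$$
The encoder realizing $(Y,\mathcal R)$ therefore has loss at most $\mathcal L_{\rm align}(f)+4\mathcal W(\mathbb P_f,\mathbb P_{\mathcal R})$. As $\lambda>4$, a minimizer must be matched.

**Step 2: reduction to quantization.** A matched encoder has $Z=e_J$ with $J$ uniform on $\{1,\dots,K'\}$. Put
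$$v(J)=\sum_j\mathbb E\big(\mathbb E[Y_j\mid J]^2\big).$$
Here $\|m\|^2=1/K'$ and $\sum_j\|a_j\|^2=v(J)/K'$. By (2), a minimizer maximizes $v(J)$ over all uniform $J$.

A logistic probe can assign any probability in $(0,1)$ to each cell $\{J=i\}$. By (1), $\Psi(u)=\psi(\sqrt u)$ is convex and increasing. Thus
$$\mathrm{Gain}_{\rm sig}(f)=\sum_j\mathbb E\,\psi(\mathbb E[Y_j\mid J])\ge q\,\Psi(v(J)/q).\tag{5}$$

**Step 3: a good partition.** Since the gain in (5) is nonnegative, we may assume that $\ell$ exceeds a large absolute constant. Put
$$k=\min\{q,\lceil\ell^2\rceil\},\qquad \ell'=\ell-4\log(k+1)-1 .$$
Then $1\le\ell'<k\log2$. Let $r\ge0$ be the largest number of the form $1-2i/k$, with integer $i\ge0$, such that $k\psi(r)\le\ell'$. Consecutive grid values of $k\psi$ differ by at most $1+\log k$, so
$$k\psi(r)\ge\ell'-1-\log k.\tag{6}$$

By the standard lower bound on a binomial coefficient, a uniform string in $\{\pm1\}^k$ has inner product $kr$ with a given string with probability at least $e^{-k\psi(r)}/(k+1)$. Draw $\lfloor K'/k^2\rfloor\ge e^\ell/(2k^2)$ independent strings. The probability that none has inner product $kr$ with $(Y_1,\dots,Y_k)$ is at most
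$$\exp\Big(-\frac{e^{\ell-\ell'}}{2k^2(k+1)}\Big)\le e^{-k}\le k^{-2}.$$
Fix strings for which the uncovered observations have mass at most $k^{-2}$. Assign each covered observation to one string that covers it.

Using $U$, divide the observations assigned to each string into cells of mass exactly $1/K'$, leaving a remainder of mass below $1/K'$. These cells have total mass at least $1-\tau$, where $\tau=2/k^2$. Divide what is left arbitrarily into cells of mass $1/K'$.

On a cell belonging to the string $s$, we have $\sum_{j\le k}s_j\mathbb E[Y_j\mid J]=kr$. Cauchy–Schwarz gives $\sum_j\mathbb E[Y_j\mid J]^2\ge kr^2$ on that cell. This partition, and therefore every minimizer, has $v(J)\ge(1-\tau)kr^2$.

If $k=q$, use $1-(1-\tau)^i\le\sqrt{i\tau}$ in the series (1). It gives $\Psi(r^2)-\Psi((1-\tau)r^2)\le C\sqrt\tau$, so (5) is at least $k\psi(r)-C$.

If $k<q$, then $k\ge\ell^2$. Use $u/2\le\Psi(u)\le u/2+u^2/4$. This gives $r^2\le2\ell/k$, so $kr^4/4\le1$. Hence (5) is at least $(1-\tau)kr^2/2\ge k\psi(r)-2$.

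In both cases, (6) and $k\le\ell^2+1$ give the stated bound.

**Step 4: learning the probe.** Suppose a cell contains $t$ labeled points, of which $b$ have attribute $j$ equal to $1$. Predict $\hat p=(b+1)/(t+2)$ on this cell. This rule is a logistic probe on $e_J$.

For $b\sim\mathrm{Bin}(t,p)$ we have $p\,\mathbb E[1/(b+1)]\le1/(t+1)$. By Jensen's inequality, the expected excess cross-entropy on the cell is at most
$$\log\mathbb E\Big[\frac{p^2}{\hat p}+\frac{(1-p)^2}{1-\hat p}\Big]\le\log\frac{t+2}{t+1}\le\frac1{t+1}.$$
Since $t\sim\mathrm{Bin}(n,1/K')$, the same binomial inequality gives $\mathbb E[1/(t+1)]\le K'/(n+1)$. Summing over the attributes completes the proof. $\square$

## B.4 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* The coordinates of $\sqrt q\,Z$ are orthonormal. Bessel's inequality gives $q\|a_j\|^2\le1$, with equality exactly when $Y_j$ lies in their span. Equality for all $j$ is feasible: take an orthonormal basis of the span of the $Y_j$, and complete it with centered functions of $U$. By (2), every minimizer therefore has $Y_j=w_j^\top Z$ with $\|w_j\|=\sqrt q$.

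If the test representation lies in the span of the training representations, linearity determines all its attributes. Among $n+1$ vectors in $\mathbb R^q$, at most $q$ lie outside the span of the others. Exchangeability gives error at most $q/(n+1)$.

With noise, the score $w_j^\top Z$ is perturbed by $N(0,1/q)$, so its sign is wrong with probability at most $e^{-q/2}$. By (V1), minimizing the empirical error over half-spaces adds at most $C\sqrt{q/n}$. $\square$

*Proof of Proposition 2.* Let $T$ be uniform on a binary vector space with $q+1$ elements. Let the $Y_j$ be its nontrivial characters evaluated at $T$. They are balanced and orthonormal. The choice $J=T$ has $v(J)=q$, so (5) proves the second assertion.

Now let $\mathbb P_f$ be log-concave. A point mass has gain zero. Otherwise, restrict to the affine hull and make an affine change of coordinates, which preserves the gain. We may then assume that $Z$ is centered with identity covariance.

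For a unit vector $u$, the variable $\zeta=u^\top Z$ is log-concave with variance $1$. It satisfies $\mathbb P(|\zeta|>t)\le e^{1-t}$ (Lovász and Vempala, 2007). Hence $\mathbb Ee^{\zeta/2}\le C$. Its fourth moment is bounded, so Hölder's inequality gives $\mathbb E|\zeta|\ge2c_1$ for an absolute $c_1>0$.

Take $u$ in the direction of $\mathbb E[Z\mid T=t]$. Jensen's inequality gives $\exp(\|\mathbb E[Z\mid T=t]\|/2)\le C(q+1)$. By Bessel's inequality,
$$\sum_j\|a_j\|^2\le\mathbb E\|\mathbb E[Z\mid T]\|^2\le C\log^2q .$$

A score $s=w^\top Z+b$ has gain $\mathbb E[Y_js/2-\log\cosh(s/2)]$ on attribute $j$. Also $\mathbb E|s|\ge\frac12\mathbb E|w^\top Z|\ge c_1\|w\|$. By Jensen's inequality, the gain is at most
$$\tfrac12\|w\|\,\|a_j\|-\log\cosh(c_1\|w\|/2).$$
If $\|a_j\|\le c_1$, the supremum over $w$ is $\psi(\|a_j\|/c_1)\le\|a_j\|^2/c_1^2$. Otherwise the gain is at most $\log2\le\|a_j\|^2/c_1^2$. Summing over $j$ proves the first assertion. $\square$

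## B.5 Proof of Theorem 3

We first show that, for any weight, a minimizer is nearly a combination of a reference point and its own mean.

**Lemma 3.** *Let $f$ minimize (3), and put $\gamma=\|\mathbb EYY^\top\|_{\rm op}/q$. On an extension of the probability space,*
$$Z=\alpha\mathcal R+\beta m+e,\qquad \mathcal R\sim\mathbb P_{\mathcal R},\qquad\mathbb E\|e\|^2\le512\gamma^2+8q^{-2},$$
*where $\alpha\in[0,1]$ and $\beta\in[0,16]$ are random integer multiples of $1/q$.*

*Proof.* Couple $\mathcal R$ optimally with $Z$, as in Section B.3. If $\gamma>1/16$, take $\alpha=\beta=0$ and $e=Z$. Assume from now on that $\gamma\le1/16$.

Let $A$ be the matrix with columns $a_j$, and write $h=h_Z=m+AY/q$. Put $\mathrm{Var}\,Z=\mathbb E\|Z-m\|^2=1-\|m\|^2$. Cauchy–Schwarz, applied to each coordinate of $Z-m$, gives $\|A\|_F^2\le q\gamma\,\mathrm{Var}\,Z$. Consequently
$$\|h-m\|^2\le\gamma,\qquad\mathbb E\|h-m\|^2\le\gamma^2,\qquad\mathcal L_{\rm align}(f)\ge2(1-\gamma)\,\mathrm{Var}\,Z.\tag{7}$$

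Let $Z'$ be any random unit vector on the same space. Since $B$ is positive semidefinite, the encoder realizing $(Y,Z')$ has loss at most
$$2+2B(Z,Z)+\mathbb EF(Z'),\qquad F(z)=-4\langle z,h\rangle+\lambda\|z-\mathcal R\|,$$
with equality at $Z'=Z$. Replacing $Z$ by a fixed $z$ on the event $F(z)<F(Z)$ shows that this event is null. A countable dense set of such $z$ shows that $Z$ almost surely minimizes $F$ on the sphere.

Let $t=\|Z-\mathcal R\|$. Where $t=0$, put $(\alpha_0,\beta_0)=(1,0)$. Where $t>0$, put $w=4h+(\lambda/t)\mathcal R$. On the unit sphere,
$$F(z)=\text{const}-\langle z,w\rangle-\frac{\lambda}{2t}\big(\|z-\mathcal R\|-t\big)^2 .$$
Minimality gives
$$\langle Z-z,w\rangle\ge\frac\lambda{2t}\big(\|z-\mathcal R\|-t\big)^2\qquad\text{for all unit }z.$$
Thus $Z$ maximizes $\langle\cdot,w\rangle$, so $w=\|w\|Z$. Taking $z=\mathcal R$ gives $\|w\|t^2/2\ge\lambda t/2$, so $\|w\|\ge\lambda/t\ge\lambda/2$. Put $\alpha_0=\lambda/(t\|w\|)$ and $\beta_0=4/\|w\|$. In both cases,
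$$Z=\alpha_0\mathcal R+\beta_0h,\qquad0\le\alpha_0\le1,\qquad0\le\beta_0\le8/\lambda,\qquad\beta_0\|h\|\le2 .$$

If $\lambda\ge1/2$, then $\beta_0\le16$. If $\lambda<1/2$, a constant encoder has loss below $1$. By (7), $\mathrm{Var}\,Z\le8/15$, so $\|m\|>1/2$ and $\|h\|\ge1/4$. In that case $\beta_0\le8$.

Round $\alpha_0,\beta_0$ down to multiples $\alpha,\beta$ of $1/q$. Then $\|e\|\le16\|h-m\|+2/q$, and (7) gives the claim. $\square$

*Proof of Theorem 3.* Take $N=nq^2$. For each $\Theta$, choose any weight and any minimizer under $P_\Theta$. As in Section B.2, it suffices to bound the average gain for every such choice.

Let $\Sigma=N^{-1}\sum_i\theta_i\theta_i^\top$ be the second moment matrix of $P_\Theta$. Then $\mathbb E\|\Sigma-\mathrm{Id}\|_F^2=q(q-1)/N\le1$, so $\mathbb E\gamma^2\le4/q^2$. Apply Lemma 3 to the test point, independently of the training sample given $\Theta$. Averaged over $\Theta$, it gives $\mathbb E\|e\|^2\le C/q^2$.

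Let $G',G''$ be independent standard Gaussian vectors, independent of all other variables. Put
$$\tilde m=m+\frac{G'}{32q},\qquad\omega=\sqrt{1-(\beta/32)^2},\qquad G=\frac\beta{32}G'+\omega G''.$$
Given the training sample and $(\Theta,Y,Z,\beta)$, the vector $G$ is standard Gaussian. We may therefore realize the noisy test representation as
$$V=Z+G/q=\alpha\mathcal R+\beta\tilde m+e+\omega G''/q .$$

Let $S$ consist of the noisy training sample together with $\tilde m$; the learner simply ignores $\tilde m$. Apply (I3), and then (I1) with centered Gaussian laws. Since $\|Z\|=1$ and $\|m\|\le1$,
$$\mathsf I(\Theta;S)\le n\big(q^2/2+q\log2\big)+512q^2\le CN .$$

For the other term of Lemma 1, the chain rule gives
$$\mathsf I(\Theta,Y;V\mid S)\le\mathsf I(\Theta,Y;\mathcal R\mid S)+\mathsf I(\Theta,Y;\alpha,\beta\mid S,\mathcal R)+\mathsf I(\Theta,Y;V\mid S,\mathcal R,\alpha,\beta).$$
We bound the three terms in turn.

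- The vector $\mathcal R$ is independent of $(\Theta,S)$. So the first term equals $\mathsf I(Y;\mathcal R\mid\Theta,S)\le\log2N$.
- The pair $(\alpha,\beta)$ takes at most $34q^2$ values. So the second term is at most $\log(34q^2)$.
- For the third term, adjoin $e$ to $(\Theta,Y)$ and apply (I1) with the law $N(\alpha\mathcal R+\beta\tilde m,\ \omega^2q^{-2}\mathrm{Id})$. Since $\omega^2\ge3/4$, this term is at most $\mathbb E[q^2\|e\|^2/(2\omega^2)]\le C$.

Lemma 1 now bounds the average gain by $\log n+4\log q+C$, which proves (i). Lemma 2, applied to the noisy representation, gives (ii). $\square$

## B.6 Proof of Theorem 4

*Lower bound.* Take $M(2\varepsilon)$ laws with pairwise distances above $2\varepsilon$, each with its matched encoder. Under all of them, $(Z_1,\dots,Z_n)$ and the learner's seed have the same joint law.

Fix these variables. As the labels vary, the learner can produce at most $2^{qn}$ predictors $H:\mathbb R^{d^*}\to\{\pm1\}^q$. If $H$ has average error at most $\varepsilon$ under $P$, the pair $(H(Z),Y)$ is a coupling that shows $\mathcal W_H(H_\sharp\mathbb P_{\mathcal R},P)\le\varepsilon$. For a given $H$, this holds for at most one of the chosen laws. Their success probabilities therefore sum to at most $2^{qn}$, so $M(2\varepsilon)/2\le2^{qn}$.

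*Upper bound.* A largest $\varepsilon/2$-separated set $P_1,\dots,P_M$ is also an $\varepsilon/2$-cover of $\mathcal P$. Take the reference $P_1\otimes\dots\otimes P_M$ on $\mathbb R^{qM}$. Given $P$, couple $Y$ optimally with the block of a nearest $P_k$, and draw the other blocks independently. This encoder is matched, and one block predicts $Y$ with average error at most $\varepsilon/2$.

The learner selects the block of least empirical error. By Hoeffding's inequality, all $M$ empirical errors are within $\varepsilon/4$ of their means, except with probability $2Me^{-n\varepsilon^2/8}$. For the stated $n$ this is at most $1/2$. $\square$

# C Sample Theorem

Let $\hat P$ be the empirical law of the labels, and let $\hat\nu$ be that of the reference points. For laws $P',Q$ on the cube, put
$$\Gamma(P',Q)=\max_{\text{couplings}}\frac1q\,\mathbb E\langle Y,Y'\rangle=1-2\mathcal W_H(P',Q).$$
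Let $H=(H_1,\dots,H_q)$ range over tuples of linear classifiers, and define
$$\xi=\max_H\Gamma(\hat P,H_\sharp\hat\nu).$$
This variable does not depend on the representations.

## C.1 Accurate classifiers yield a critic

Fix $H$. Linear programming duality gives a function $u$ on the support of $\hat P$ such that
$$\Gamma(\hat P,H_\sharp\hat\nu)=\int g\,d\hat\nu+\int u\,d\hat P,\qquad g(z)=\max_{y\in\operatorname{supp}\hat P}\Big\{\frac{\langle y,H(z)\rangle}q-u(y)\Big\}.$$
On a finite set, a linear classifier agrees with a clipped affine function: shift its threshold slightly and rescale. The support of $\hat P$ has at most $2N$ points. So $g$ agrees with a member of $\mathcal G_N$ at all the points $Z^{(i)}$ and $\mathcal R^{(i)}$.

If $\mathrm{err}$ is the average error of $H$ on the sample, then
$$1-2\,\mathrm{err}=\frac1{n_S}\sum_i\frac{\langle Y^{(i)},H(Z^{(i)})\rangle}q\le\frac1{n_S}\sum_i\big\{g(Z^{(i)})+u(Y^{(i)})\big\}\le\Delta+\xi .$$

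## C.2 Proof of Theorem 5

It remains to bound $\mathbb E\xi$. Replacing $\hat P$ by $P_\Theta$ changes $\Gamma$ by at most $\|\hat P-P_\Theta\|_1$, whose expectation is at most $\sqrt{2N/n_S}$.

Fix a law $Q$ on the cube that does not depend on $\Theta$. The sub-Gaussian maximal inequality gives
$$\mathbb E\,\Gamma(P_\Theta,Q)\le\int\mathbb E\max_{i\le N}\frac{|\langle\theta_i,y\rangle|}q\,dQ(y)\le\sqrt{\frac{2\log2N}q}.$$
Changing one of the $Nq$ entries of $\Theta$ changes $\Gamma(P_\Theta,Q)$ by at most $2/(Nq)$. By the bounded differences inequality, $\Gamma(P_\Theta,Q)$ is sub-Gaussian about its mean with variance proxy $1/(Nq)$.

Apply (V2) under $\hat\nu$ with $\eta=1/q$ to each coordinate of $H$. This gives at most $\exp(Cqd^*\log q)$ tuples, chosen independently of $\Theta$. Replacing any $H$ by its approximating tuple changes $\Gamma$ by at most $2/q$. The maximal inequality over these tuples yields
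$$\mathbb E\xi\le\sqrt{\frac{2N}{n_S}}+\frac2q+\sqrt{\frac{2\log2N}q}+C\sqrt{\frac{d^*\log q}N}.$$
The second term is at most a constant times the third. Together with Section C.1, this proves the theorem. $\square$
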